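# One Recomputation Is Enough: Near-Linear Inapproximability of Peak Memory, a Threshold at Cap Three, and the Limits of Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler can buy memory with a bounded amount of time by letting every operator run at most $k$ times. Fomin, Koryabkin and Sheludko proved that minimizing the peak exactly is NP-hard for every fixed cap $k$. For $k=1$ and unit weights, an $O(\log n)$-approximation is known. We show that for every fixed $k\ge2$ the optimal peak is NP-hard to approximate within $n^{1-\varepsilon}$, even with unit weights and in-degree two. The exponent is optimal. The hardness survives any constant relaxation of the cap, even if the relaxed cap only has to hold on average. It also excludes every efficiently checkable lower bound with ratio $n^{1-\varepsilon}$, unless NP = coNP.

For fixed memory budgets we locate the threshold. With positive weights, cap two is solvable in polynomial time on all DAGs, while every fixed cap of at least three is NP-complete with a budget of five values. Finally, we answer the question of Fomin et al. about their trap bounds, whose worst-case gap is $\Theta(n)$.

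## 1 Introduction

When a network does not fit into the memory of a device in any operator order, some values can be discarded and computed again. A deadline limits how often this may happen. Recomputation caps state the limit directly: no operator runs more than $k$ times [1, 5]. The smallest cap that permits any recomputation is two.

Fomin, Koryabkin and Sheludko [1] proved that peak feasibility is strongly NP-complete for every fixed cap, even at treewidth two. Their reduction forces evictions with values that fill the budget exactly, so it says nothing about a scheduler that may exceed the optimal peak by a constant factor. There was reason to hope for an approximation. Scheduling without recomputation is NP-hard too, yet Anand [2] recently approximated it within $O(\log n)$.

This paper strengthens exact hardness to the largest possible exponent of inapproximability, for all fixed caps $k\ge2$.

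**A second execution destroys approximability.** Fix any $K\ge2$ and any small $\varepsilon>0$. Our main result (Theorem 4) is that the following two kinds of $n$-vertex DAG are NP-hard to tell apart.

- Memory $n^{\varepsilon}$ suffices with cap two, and with at most $\varepsilon n$ recomputations in total.
- With memory $n^{1-\varepsilon}$, the average operator must run more than $K$ times.

The DAGs have unit weights, in-degree two and one sink. Since memory $n$ always suffices, never freeing anything is essentially the best guarantee available in polynomial time.

**Fixed budgets separate cap two from cap three.** The exact algorithm of [1] needs bounded treewidth. For caps one and two and positive weights, we minimize the work in time $n^{O(B)}$ on every DAG, where $B$ is the budget (Theorem 8). For every fixed cap $k\ge3$, it is NP-hard to distinguish an optimal peak of at most five from one above $n^{1-\varepsilon}$ (Theorem 7).

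**Certificates have limits.** With any fixed cap $k\ge2$, no efficiently checkable lower bound is always within $n^{1-\varepsilon}$ of the optimum, unless NP = coNP (Corollary 5). For cap one, [1] asks whether the better of its two trap bounds is within a constant factor. It can be off by a factor $\Theta(n)$ (Theorem 9).

We propose no practical scheduler and report no experiments. All results concern worst-case guarantees.

## 2 Background and Model

**The capped model.** We use the recomputation model of [1]. The input is a DAG $G=(V,E)$ with $n$ vertices and a unique sink $z$. A vertex $v$ has an integer weight $w_v\ge0$, a price $c_v\ge0$ and a cap $k_v\in\{1,2,\dots,\infty\}$.

A schedule starts with empty memory and must compute $z$. Each step either deletes a resident value or computes a non-resident vertex whose predecessors are all resident, which makes it resident. The *peak* is the largest total resident weight, and the *work* is the total price of all computations. A schedule respects the caps if it computes each $v$ at most $k_v$ times. We write $\mathrm{OPT}_k$ for the least peak under the uniform cap $k$.

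Every vertex has a path to $z$. Hence every schedule computes every vertex, and the first computations form a topological order. We call a DAG *plain* if all weights and prices are one and all in-degrees are at most two.

**Gap problems.** Two cases are *NP-hard to distinguish* if a deterministic polynomial-time reduction sends satisfiable 3-CNF formulas to the first and unsatisfiable ones to the second.

A *label cover* instance over $[r]=\{1,\dots,r\}$ is a bipartite graph with a map $\pi_e:[r]\to[r]$ on each edge $e=(x,y)$, where $x$ is the left endpoint. A labeling $\ell$ of the vertices satisfies $e$ if $\pi_e(\ell(x))=\ell(y)$. We use the standard consequence of the PCP theorem and parallel repetition [3, 4]: for every $\delta>0$ there is an $r$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a $\delta$ fraction.

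## 3 Hiding a Good Schedule

**Streams and readers.** A *stream* of length $M$ and depth $\Lambda$ consists of $M$ disjoint directed paths, called *items*, each with $\Lambda$ vertices of weight one. Let $x_1,\dots,x_M$ be their last vertices. A *reader* of the stream is a further path $y_1\to\dots\to y_M$ together with the arcs $x_h\to y_h$.

Readers that advance together can share one pass over the stream, using one value of memory each. Readers that run one after another cannot. In a given schedule, call a sequence of readers *successive* if the last vertex of each is first computed before the first vertex of the next is first computed.

**Lemma 1 (Passes).** *If a schedule of peak at most $B$ has $d$ successive readers of a stream, then it performs at least $\Lambda\,(dM-(d-1)B)$ computations on that stream.*

Extra memory is therefore of little use until it is comparable to $M$, and we can make $M$ nearly as large as the whole graph. It remains to make it hard to decide which readers should advance together.

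**Definition 2 (Window systems).** A *window system* consists of a DAG $H$ and a list $\mathcal W_1,\dots,\mathcal W_J$ of nonempty sets of arcs of $H$. The sets are called *families* and their arcs *windows*. Fix a topological order $\sigma$ of $H$. A vertex *pierces* the window $(p,p')$ if it lies strictly between $p$ and $p'$. Let $\nu_i(\sigma)$ be the largest $d$ for which $\mathcal W_i$ contains windows $(p_1,p'_1),\dots,(p_d,p'_d)$ with each $p'_j$ before $p_{j+1}$.

**Proposition 3.** *For every integer $\kappa\ge3$, the following cases are NP-hard to distinguish.*

*(a) In some topological order, every family has two vertices that together pierce all its windows.*

*(b) In every topological order $\sigma$, $\ \frac1J\sum_i\nu_i(\sigma)\ge\kappa$.*

The proof (Appendix B) reduces from label cover. For each set $S$ of labels and each pair of times $a<b$, a *pointer* vertex is meant to run at time $b$ if the chosen label lies in $S$, and at time $a$ otherwise. An arbitrary order may answer inconsistently for different pairs of times. Ramsey's theorem and the minimax theorem provide a random set of times on which the answers are almost always consistent. On such a set, every label that is pivotal for the answers confines a window to its own time slot. A family with few disjoint windows then yields a short list of labels.

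Replacing each family by a stream and each window by a reader gives the main theorem.

**Theorem 4 (Inapproximability).** *For every integer $K\ge2$ and every $\varepsilon\in(0,\frac12)$, the following cases are NP-hard to distinguish for a plain DAG with $n$ vertices.*

*(a) Some schedule with cap two has peak at most $n^{\varepsilon}$ and work at most $(1+\varepsilon)n$.*

*(b) Every schedule with peak at most $n^{1-\varepsilon}$ has work greater than $Kn$. In particular, $\mathrm{OPT}_K>n^{1-\varepsilon}$.*

**Corollary 5.** *Fix integers $K\ge k\ge2$ and $\varepsilon\in(0,1)$.*

*(a) Unless P = NP, no polynomial-time algorithm finds, on every plain DAG, a schedule with cap $K$ and peak at most $n^{1-\varepsilon}\,\mathrm{OPT}_k$.*

*(b) Unless NP = coNP, no sound system of polynomial-size, polynomial-time checkable certificates proves, on every plain DAG, a lower bound on $\mathrm{OPT}_k$ that is within a factor $n^{1-\varepsilon}$ of it.*

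*(c) With weights in $\{0,1\}$, it is NP-hard to distinguish $\mathrm{OPT}_2=1$ from $\mathrm{OPT}_K>n^{1-\varepsilon}$.*

**What cannot be strengthened.** The exponent is optimal because $1\le\mathrm{OPT}_k\le n$ on plain DAGs. Unless P = NP, the cap in Theorem 4(a) cannot be lowered to one, since the algorithm of [2] would then find a schedule with work $n$ and peak $O(n^\varepsilon\log n)$. Under the same assumption, the peak $n^\varepsilon$ cannot be lowered to a constant, by Theorem 8. Nor can the theorem be restricted to any fixed treewidth, as a separator argument shows.

**Proposition 6.** *Every plain DAG of treewidth $t$ satisfies $\mathrm{OPT}_{2t+2}=O((t+1)\sqrt n)$.*

## 4 Scheduling Within a Fixed Budget

Table 1 summarizes how the complexity depends on the cap.

**Table 1.** Peak memory on plain DAGs.

| Uniform cap | Approximating the peak | Feasibility for fixed $B\ge5$ |
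|---|---|---|
| $1$ | $O(\log n)$ [2] | polynomial |
| $2$ | NP-hard within $n^{1-\varepsilon}$ | polynomial |
| fixed $k\ge3$ | NP-hard within $n^{1-\varepsilon}$ | NP-complete |

**Theorem 7.** *For every fixed $k\ge3$ and $\varepsilon\in(0,1)$, it is NP-hard to distinguish plain DAGs with $\mathrm{OPT}_k\le5$ from plain DAGs with $\mathrm{OPT}_k>n^{1-\varepsilon}$.*

This reduction (Appendix D.1) does not use the PCP theorem. Every occurrence of a literal is a stream with one spare pass, and its variable and its clause compete for that pass. Each competitor needs one pass in any case, which is why the cap must be at least three. With cap two no such reduction exists unless P = NP.

**Theorem 8.** *Suppose all weights are positive integers and all caps lie in $\{1,2,\infty\}$. On any DAG, a schedule of minimum work subject to the caps and to peak at most $B$ can be found, or shown not to exist, in time $(4n+2)^B$ times a polynomial in the input length.*

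This covers the policy suggested in [1], with cap two on cheap operators and cap one elsewhere. The apparent obstacle is that the algorithm must remember $n$ counters. However, cap two is violated exactly when some computation of a vertex is neither its first nor its last. Both properties can be read off from the resident values and one extra bit per value (Appendix D.2).

## 5 Trap Bounds and Their Limits

We recall the bounds of [1] in our notation. An *ideal* is a vertex set closed under predecessors. Let $L(X)$ be the weight of the vertices of $X$ that have a successor outside $X$. Let $A(v)$ be the strict ancestors of $v$, and let $D(v)$ consist of $v$ and its descendants. With $I$ and $X$ ranging over ideals,

$$\mathcal F=\max_{I\ne V}\ \min_{v\notin I,\ A(v)\subseteq I}\ \min_{A(v)\subseteq X\subseteq I}\big(w_v+L(X)\big),$$

$$\mathcal R=\max_{I\ne\emptyset}\ \min_{v\text{ maximal in }I}\ \min_{I\setminus\{v\}\subseteq X\subseteq V\setminus D(v)}\big(w_v+L(X)\big).$$

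Both are at most $\mathrm{OPT}_1$. In [1], $\mathrm{OPT}_1/\mathcal F$ is shown to be unbounded, but $\mathcal R$ is exact on the examples used. One of those examples merges all pairs of a set of values. We keep only the pairs that are edges of a sparse graph.

Let $\Gamma$ be a graph without isolated vertices. Its *merge DAG* has a source of weight one for each vertex of $\Gamma$. For each edge it has a merge of weight zero, fed by the two endpoints. All merges feed a sink of weight zero.

**Theorem 9.** *Every DAG satisfies $\mathrm{OPT}_1\le n\mathcal F$. If $\Gamma$ has maximum degree $\Delta$, its merge DAG satisfies $\mathcal F\le2$, $\mathcal R\le\Delta+1$ and $\mathrm{OPT}_1\ge\operatorname{pathwidth}(\Gamma)$. Consequently $\mathrm{OPT}_1/\max(\mathcal F,\mathcal R)$ is $\Theta(n)$ on one infinite family, and $\Omega(\log n)$ on an infinite family of treewidth at most two.*

## 6 Related Work

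**Scheduling without recomputation.** The problem is NP-complete with unit weights [7]. With general weights it is strongly NP-hard on very simple series–parallel graphs [8]. Constant-factor approximation is excluded under the Small Set Expansion hypothesis [9]. Anand [2] improved the approximation ratio for register sufficiency from $O(\log^{3/2}n)$ to $O(\log n)$.

**Rematerialization.** Checkmate [6] and Moccasin [5] optimize recomputation with general-purpose solvers, and the caps come from the latter. The closest work is [1], which supplies our model and the strongest earlier hardness result we know for fixed caps $k\ge2$. Without caps, pebbling is PSPACE-complete [10], and it stays hard up to an additive constant [11] and an additive $n^{1/3-\varepsilon}$ [12]. The normal form behind Theorem 8 is the frugal pebbling of [10]. Recomputation guided by tree decompositions, as in Proposition 6, appears in [13].

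**Sharing passes.** Advancing readers together is a form of loop fusion [14]. Window systems are close to precedence-constrained class sequencing [15, 16] and shortest common supersequence [17], both of which resist constant-factor approximation. Those results concern the total number of passes, whereas we need positive instances with at most two passes for *every* stream. The cyclic block in Theorem 7 adapts the encoding of feedback vertex sets by strings of length two [17].

**Proof techniques.** Indexing vertices by sets of labels is the idea of the long code [18]. Decoding short lists from a relaxed solution is standard for promise constraint satisfaction [19]. Ramsey arguments that make functions on a linear order behave uniformly are central to temporal constraint satisfaction [20], whose promise variants are studied in [21]. We claim no novelty for combining Ramsey's theorem with minimax. What is specific to this paper is the pair of window families that need only two piercing points and still decode to lists.

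## 7 Limitations

Our theorems do not imply the exact hardness of [1] at treewidth two, and Proposition 6 shows that Theorem 4 cannot hold there. The relaxed cap $K$ is an arbitrary constant, and the size of the reduction depends on it through a Ramsey number. We do not know whether a polylogarithmic cap can compete with cap two in polynomial time. The exponent in Theorem 8 grows with $B$, and we have not determined whether five is the smallest hard budget in Theorem 7. Our instances are artificial and do not conflict with the good empirical behaviour of the trap bounds reported in [1].

## 8 Conclusion

Allowing each operator a second execution moves peak-memory scheduling from a logarithmic approximation ratio to an essentially linear one. No larger constant cap repairs this unless P = NP, and no efficient certificate closes the gap unless NP = coNP. Guarantees for capped recomputation must therefore use further structure, such as small treewidth or, for cap two, a small number of resident values.

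## Generative AI usage statement

This paper was written by an AI system. Its proofs have not been machine-checked.

## Appendix overview

Appendices A–C prove the results of Section 3. Appendix D treats fixed budgets, and Appendix E the trap bounds.

## A Passes

**Proof of Lemma 1.** Let $\tau_0$ be the start of the schedule, and let $\tau_j$ be the moment just after the last vertex of the $j$-th reader is first computed. Every vertex of that reader is first computed between $\tau_{j-1}$ and $\tau_j$. So every $x_h$ is resident at some moment of this interval.

If no vertex of item $h$ is resident at $\tau_{j-1}$, then $x_h$ is computed in the interval. Going backwards along the item, so are all $\Lambda$ of its vertices. No item has a resident vertex at $\tau_0$, and at most $B$ items have one at any other moment. Summing over the $d$ disjoint intervals gives $\Lambda M+(d-1)\Lambda(M-B)$, which is the claimed bound. ∎

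## B Window systems

### B.1 Stable levels

A *triple* of a set of integers is a tuple $(a,s,b)$ of its elements with $a<s<b$. Write $(a,s,b)\preceq(a',s',b')$ if $a\le a'$, $s\ge s'$ and $b\le b'$. A $\{0,1\}$-valued function $\Phi$ on triples is *monotone* if $\tau\preceq\tau'$ implies $\Phi(\tau)\le\Phi(\tau')$.

**Lemma 10.** *For every $h\ge3$ and $\eta>0$ there are an integer $m$ and a nonempty finite multiset $\mathcal U$ of $h$-element subsets of $[m]$ with the following property. Every monotone $\Phi$ on the triples of $[m]$ is constant on the triples of $U$ for at least a $1-\eta$ fraction of the $U\in\mathcal U$.*

*Proof.* Put $C=\lceil h^6/\eta\rceil$. By Ramsey's theorem there is an $m$ such that every colouring of the triples of $[m]$ with $C+1$ colours is constant on the triples of some $h$-element set. For an $h$-element set $U\subseteq[m]$ and a monotone $\Phi$, define

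$$g(U,\Phi)=\sum_{\tau\preceq\tau'\text{ triples of }U}\big(\Phi(\tau')-\Phi(\tau)\big).$$

This is a sum of at most $h^6$ nonnegative integers.

If $g(U,\Phi)=0$, then $\Phi$ is constant on the triples of $U$. Indeed, let $\alpha<\beta$ be the two smallest elements of $U$ and $\omega$ the largest. Every triple of $U$ is linked to one fixed triple by

$$(a,s,b)\preceq(a,s,\omega)\succeq(\alpha,s,\omega)\preceq(\alpha,\beta,\omega).$$

Take any probability distribution on monotone functions, with pointwise mean $\bar\Phi$. Colour each triple $\tau$ by $\lfloor C\bar\Phi(\tau)\rfloor$, and let $U$ be a monochromatic $h$-element set. By linearity, $\mathbb E_\Phi\, g(U,\Phi)\le h^6/C\le\eta$.

The minimax theorem for the finite matrix $g$ now gives a distribution on sets $U$ with $\mathbb E_U\, g(U,\Phi)\le\eta$ for every monotone $\Phi$. The matrix is integral, so the distribution can be chosen rational, and it is then uniform on a finite multiset. Markov's inequality gives $\Pr_U[g(U,\Phi)\ge1]\le\eta$. ∎

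### B.2 The construction

Fix $\kappa$. Take a label cover instance for $\delta=1/(64\kappa^2)$, with labels $[r]$. Apply Lemma 10 with $h=2r+3$ and $\eta=2^{-r}/8$. The objects $r$, $m$ and $\mathcal U$ depend only on $\kappa$.

**Vertices.** The graph $H$ has *clocks* $t_1,\dots,t_m$. It also has a *pointer* $p_v(a,b,S)$ for every label cover vertex $v$, all $a<b$ in $[m]$ and every $S\subseteq[r]$.

**Arcs.** For all admissible values of the indices, $H$ has the following arcs.

- (A1) $t_s\to t_{s+1}$.
- (A2) $p_v(a,b,\emptyset)\to t_s$ and $t_s\to p_v(a,b,[r])$, for $a<s<b$.
- (A3) $p_v(a,b,S)\to p_v(a',b',S)$, for $a\le a'$, $b\le b'$ and $(a,b)\ne(a',b')$.
- (A4) $p_x(a,b,S)\to p_y(a,b,S')$, for every edge $e=(x,y)$ and $\pi_e(S)\subseteq S'$.
- (A5) $p_v(a,b,S)\to p_v(b,b',S')$, for $a<b<b'$ and all $S,S'$.

**Families.** Name the elements of $U\in\mathcal U$ as

$$u_0<s_0<u_1<s_1<\dots<u_r<s_r<u_{r+1}.$$

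For $j\in[r]$ and $S\subseteq[r]\setminus\{j\}$, define the window

$$W_{v,U}(j,S)=\Big(p_v\big(u_0,u_j,S\cup\{j\}\big),\ \ p_v\big(u_j,u_{r+1},S\big)\Big),$$

which is an arc of type (A5). For every edge $e=(x,y)$ and every $U\in\mathcal U$, counted with multiplicity, we list two families:

$$\mathrm{Left}(x,U)=\{W_{x,U}(j,S): j\notin S,\ S\supseteq\{j+1,\dots,r\}\},$$

$$\mathrm{Right}(y,U)=\{W_{y,U}(j,S): S\subseteq\{j+1,\dots,r\}\}.$$

The size of the system is linear in that of the label cover instance.

**Lemma 11.** *Suppose each $v$ is given a collection $\mathcal D_v$ of subsets of $[r]$ that contains $[r]$ and not $\emptyset$. Suppose also that, for each edge $e=(x,y)$, the conditions $S\in\mathcal D_x$ and $\pi_e(S)\subseteq S'$ imply $S'\in\mathcal D_y$.*

*Give $t_s$ level $s$ and rank $2s$. Give $p_v(a,b,S)$ rank $a+b$, and give it level $b$ if $S\in\mathcal D_v$ and level $a$ otherwise. Sort by level, then by rank, and then with pointers of left vertices before pointers of right vertices. The result is a topological order of $H$.*

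*Proof.* Arcs (A1) and (A2) strictly increase the level. Arcs (A3) and (A5) do not decrease the level and strictly increase the rank. By the hypothesis on edges, arcs (A4) do not decrease the level. They preserve the rank and lead from left to right. ∎

Taking every $\mathcal D_v$ to consist of all nonempty sets shows that $H$ is always acyclic.

### B.3 Proof of Proposition 3

**Completeness.** Suppose a labeling $\ell$ satisfies all edges. Use the order of Lemma 11 with $\mathcal D_v=\{S:\ell(v)\in S\}$. Consider a window $W_{v,U}(j,S)$ and write $l=\ell(v)$. There are three cases.

1. If $l=j$, both endpoints have level $u_j$. The first has rank below $2u_j$ and the second has rank above $2u_j$. Hence $t_{u_l}$ pierces the window.
2. If $l\in S$, the endpoints have levels $u_j$ and $u_{r+1}$. Hence $t_{s_r}$ pierces the window, and so does $t_{u_l}$ if $l>j$.
3. If $l\notin S\cup\{j\}$, the endpoints have levels $u_0$ and $u_j$. Hence $t_{s_0}$ pierces the window, and so does $t_{u_l}$ if $l<j$.

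In a left family, case 3 forces $l<j$, so the clocks $t_{u_l}$ and $t_{s_r}$ suffice. In a right family, case 2 forces $l>j$, so the clocks $t_{u_l}$ and $t_{s_0}$ suffice.

**Soundness.** Suppose a topological order $\sigma$ has $\frac1J\sum_i\nu_i(\sigma)<\kappa$. We construct a labeling that satisfies more than a $\delta$ fraction of the edges.

*Stable vertices.* Let $\Phi_{v,S}(a,s,b)=1$ if $p_v(a,b,S)$ comes after $t_s$ in $\sigma$, and $0$ otherwise. This function is monotone by (A1) and (A3). Call $v$ *stable* for $U$ if all $2^r$ functions $\Phi_{v,S}$ are constant on the triples of $U$. By Lemma 10 and a union bound, each $v$ is stable for at least $7/8$ of the $U\in\mathcal U$.

Fix $U$. For a stable $v$, let $\mathcal D_v$ be the collection of sets $S$ for which the constant is $1$. By (A2), $[r]\in\mathcal D_v$ and $\emptyset\notin\mathcal D_v$.

*The lists are short.* Call $W_{v,U}(j,S)$ *pivotal* if $S\cup\{j\}\in\mathcal D_v$ and $S\notin\mathcal D_v$. The triple $(u_0,s_{j-1},u_j)$ shows that a pivotal window starts after $t_{s_{j-1}}$. The triple $(u_j,s_j,u_{r+1})$ shows that it ends before $t_{s_j}$. Pivotal windows with different indices $j$ are therefore disjoint.

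Let $I_v$ be the set of indices $j$ of the pivotal windows in the family of $v$. That family is $\mathrm{Left}(v,U)$ or $\mathrm{Right}(v,U)$, according to the side of $v$. Then $|I_v|$ is at most the value $\nu$ of that family.

*For a stable left vertex $x$, we have $I_x\in\mathcal D_x$.* Start with $[r]\in\mathcal D_x$ and remove the labels outside $I_x$ in increasing order. When $j$ is removed, the remaining set $S$ contains $\{j+1,\dots,r\}$, so $W_{x,U}(j,S)$ belongs to the left family. It is not pivotal, because $j\notin I_x$. Hence $S\cup\{j\}\in\mathcal D_x$ implies $S\in\mathcal D_x$. The process ends at $I_x$.

*For a stable right vertex $y$, we have $[r]\setminus I_y\notin\mathcal D_y$.* Start with $\emptyset\notin\mathcal D_y$ and add the labels outside $I_y$ in decreasing order. Just before $j$ is added, the current set $S$ is contained in $\{j+1,\dots,r\}$, so $W_{y,U}(j,S)$ belongs to the right family. It is not pivotal, so $S\notin\mathcal D_y$ implies $S\cup\{j\}\notin\mathcal D_y$. The process ends at $[r]\setminus I_y$.

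In particular, all these lists are nonempty.

*The lists are consistent.* Let $e=(x,y)$ have two stable endpoints. If $\pi_e(I_x)\subseteq[r]\setminus I_y$, then (A4) and $I_x\in\mathcal D_x$ give $[r]\setminus I_y\in\mathcal D_y$, a contradiction. Hence $\pi_e(I_x)\cap I_y\ne\emptyset$.

*Averaging.* Choose $e$ and $U$ uniformly and independently. The values $\nu$ of their two families have expected sum below $2\kappa$, so this sum exceeds $8\kappa$ with probability at most $1/4$. Some endpoint of $e$ is unstable with probability at most $1/4$. Thus for some $U$, at least half of the edges $(x,y)$ have stable endpoints with $|I_x|+|I_y|\le8\kappa$.

For this $U$, label each stable vertex independently and uniformly from its list, and label the other vertices arbitrarily. Each of those edges is satisfied with probability at least $1/(|I_x||I_y|)\ge1/(16\kappa^2)$. Some labeling therefore satisfies a fraction of at least $1/(32\kappa^2)>\delta$ of all edges. ∎

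## C Inapproximability

### C.1 Proof of Theorem 4

Put $q=\lceil1/\varepsilon\rceil$ and take a window system from Proposition 3 with $\kappa=2K(q+3)+1$. Set

$$N=\max\Big\{2(q+3),\ |V(H)|+|E(H)|+\sum_i|\mathcal W_i|\Big\},\qquad M=N^{3q},\qquad T=JMN.$$

**Construction.** Start from $H$ and add:

- a stream of length $M$ and depth $N$ for each family $\mathcal W_i$;
- a separate reader of stream $i$ for each window $(p,p')\in\mathcal W_i$, with an arc from $p$ to its first vertex and an arc from its last vertex to $p'$;
- a padding path with $qT$ vertices;
- a sink $z$, with arcs from all vertices of $H$ and from the end of the padding path.

Whenever a vertex has $d>2$ predecessors, combine them along a chain of $d-2$ auxiliary vertices of in-degree two. Windows are arcs of $H$, so the graph is acyclic. Families are nonempty, so $z$ is the only sink. With unit weights and prices the DAG is plain, and it has polynomial size.

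Call $z$, the vertices of $H$ and the auxiliary vertices the *skeleton*. There are at most $N+1$ auxiliary vertices, so the skeleton has at most $2N+2\le T$ vertices. The streams have $T$ vertices in total and the readers at most $NM\le T$. Using $J\le N$, we obtain

$$qT\le n\le(q+3)T,\qquad n^{\varepsilon}\ge M^{\varepsilon}\ge N^3,\qquad n^{1-\varepsilon}\le\frac{(q+3)N^2M}{N^3}\le\frac M2.$$

**Completeness.** Take the order from Proposition 3(a). Assign each reader to one of the two piercing vertices of its family that pierces its window. Compute the vertices of $H$ in this order, each immediately preceded by its auxiliary vertices, and never delete a skeleton vertex.

After a vertex of $H$ is computed, make one pass over each stream that has readers assigned to that vertex. For $h=1,\dots,M$, the pass does the following.

1. It computes item $h$, holding at most two of its vertices at a time.
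2. It computes the $h$-th vertex of each assigned reader, deleting the previous vertex of that reader.
3. It deletes $x_h$.

The last vertex of each reader is kept. A reader with window $(p,p')$ runs after $p$ and before $p'$ and its auxiliary vertices, so every step is legal. Finally, compute the padding path, holding two vertices at a time, and then the sink with its auxiliary vertices.

Stream vertices are computed at most twice and all other vertices once. The work is at most $n+T\le(1+\varepsilon)n$. Memory holds the skeleton, at most one vertex per reader and at most three further values. The peak is thus at most $3N+5\le N^3\le n^\varepsilon$.

**Soundness.** Suppose Proposition 3(b) holds, and take any schedule with peak at most $n^{1-\varepsilon}\le M/2$. Its first computations induce a topological order $\sigma$ of $H$.

The vertices of a reader with window $(p,p')$ are descendants of $p$ and ancestors of $p'$. They are therefore first computed between the first computations of $p$ and $p'$. It follows that stream $i$ has $\nu_i(\sigma)$ successive readers. By Lemma 1, the work is at least

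$$\sum_i N\,\nu_i(\sigma)\,\frac M2\ \ge\ \frac{\kappa T}{2}\ >\ K(q+3)T\ \ge\ Kn.$$

In particular, some vertex is computed more than $K$ times. ∎

### C.2 Proof of Corollary 5

For (a) and (b), apply Theorem 4 with $\varepsilon/2$. Satisfiable formulas give $\mathrm{OPT}_k\le n^{\varepsilon/2}$, and unsatisfiable ones give $\mathrm{OPT}_k\ge\mathrm{OPT}_K>n^{1-\varepsilon/2}$.

An algorithm as in (a) returns a peak of at most $n^{1-\varepsilon/2}$ exactly in the first case, so it decides satisfiability. A system as in (b) proves a lower bound above $n^{\varepsilon/2}$ exactly in the second case, which places unsatisfiability in NP.

For (c), we may assume $\varepsilon<\frac12$. Repeat the construction with streams of depth one and no padding path, and give every vertex outside the streams weight zero. Now $M\le n\le3NM$, so again $n^{1-\varepsilon}\le M/2$. The completeness schedule holds one item at a time and has peak one. In the negative case, any schedule has a stream with at least $\kappa>2K$ successive readers. If the peak is at most $M/2$, Lemma 1 gives more than $KM$ computations on the $M$ vertices of that stream, which violates cap $K$. ∎

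### C.3 Proof of Proposition 6

Root a tree decomposition of width $t$ at a bag containing $z$. Assign each vertex to the highest node whose bag contains it. Process the nodes bottom-up. Whenever more than $\sqrt n$ vertices are assigned to the remaining subtree of a node, mark the node and cut that subtree off. This marks at most $\sqrt n$ nodes.

Mark the root too, and close the marked set under lowest common ancestors, which at most doubles its size. In the original tree, each component of unmarked nodes has at most $\sqrt n$ assigned vertices and is adjacent to at most two marked nodes.

Let $Z$ be the union of the marked bags, so $z\in Z$ and $|Z|=O((t+1)\sqrt n)$. The bags that meet a weak component of $G-Z$ all lie in one component of unmarked nodes. Each weak component of $G-Z$ therefore has at most $\sqrt n$ vertices and at most $2t+2$ neighbours in $Z$.

Compute the vertices of $Z$ in topological order and keep them. For $v\in Z$, let $Y_v$ consist of the vertices outside $Z$ that have a path to $v$ meeting $Z$ only in $v$. Compute $Y_v$ in topological order, compute $v$, and delete $Y_v$. Every predecessor needed is in $Y_v$ or is an earlier vertex of $Z$.

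Since $v$ has at most two predecessors, $Y_v$ lies in at most two components, both adjacent to $v$. The peak is at most $|Z|+2\sqrt n$, and no vertex is computed more than $2t+2$ times. ∎

## D Fixed budgets

### D.1 Proof of Theorem 7

Take a formula with exactly three literal occurrences per clause and $s$ occurrences in total. By adding clauses $x\vee\neg x\vee x$, we may assume that every variable occurs with both signs and that $s>k(k+3)$. Let $M=s^{2\lceil1/\varepsilon\rceil}$, and create a stream of length $M$ and depth one for each occurrence. A *scan* of a nonempty set of streams is a path formed by concatenating one new reader of each, in a fixed order of the streams.

**Blocks.** A block has an entry vertex and $d\in\{2,3\}$ *options* $E_1,\dots,E_d$, which are disjoint nonempty sets of streams. Indices are taken modulo $d$. Each option $E_i$ has two scans, $f_i$ and $g_i$. The block has $d$ arms leaving its entry, and arm $i$ consists of $f_i$ followed by $g_{i+1}$. The ends of the arms are combined by $d-1$ vertices of in-degree two, the last of which is the exit.

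A variable has a block whose two options are its positive and its negative occurrences. A clause has a block whose three options are its single occurrences.

The DAG begins with a start vertex, followed in series by $k-3$ scans of all streams. The blocks follow in series, each using the last vertex so far as its entry. The final exit is the sink. Every stream has $k+1$ readers, so $M\le n\le(k+3)sM$ and

$$n^{1-\varepsilon}\le\frac{(k+3)sM}{s^2}<\frac Mk.$$

**Completeness.** A block can be evaluated with any *chosen* option $i$. Run $f_i$ alone. For $j=i+1,\dots,i+d-1$, advance $g_j$ and $f_j$ together, sharing each item. Then run $g_i$ alone and combine the arms. This is legal because $f_{j-1}$ always ends before $g_j$ starts. It makes two passes over $E_i$ and one over every other option.

Memory holds the current vertex of each arm, which is the entry for an arm not yet started. It also holds one item and the vertex being computed. The peak is at most $d+2\le5$, and the initial scans need only three values.

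Given a satisfying assignment, choose the false occurrences in every variable block and one true occurrence in every clause block. No stream is chosen twice, so each has at most $(k-3)+3=k$ passes. Every vertex outside the streams is computed once.

**Soundness.** Suppose the formula is unsatisfiable, and take a schedule with cap $k$ and peak $B$. For a scan $f$, let $\operatorname{beg}(f)$ and $\operatorname{end}(f)$ be the times at which its first and last vertices are first computed. Call option $i$ *split* if $\operatorname{end}(f_i)<\operatorname{beg}(g_i)$. Every block has a split option, since otherwise

$$\operatorname{beg}(g_i)<\operatorname{end}(f_i)<\operatorname{beg}(g_{i+1})$$

would hold all the way around the cycle.

In each variable block pick a split option, and set the variable so that the occurrences in this option are false. Some clause is then false, and its block splits one of its occurrences. The stream of that occurrence belongs to a split option in both of its blocks.

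Since the initial scans and the blocks are in series, this stream has $(k-3)+2+2=k+1$ successive readers. Lemma 1 and the cap give $(k+1)M-kB\le kM$. Hence $B\ge M/k>n^{1-\varepsilon}$. ∎

A schedule with cap $k$ has at most $2kn$ steps, so feasibility is in NP. This gives the NP-completeness stated in Table 1.

### D.2 Proof of Theorem 8

For $P\subseteq V$, let $\operatorname{Past}(P)$ consist of $P$ and all its ancestors. For $Q\subseteq V$, let $\operatorname{Fut}(Q)$ consist of the vertices that have a path to $z$ avoiding $Q$, endpoints included. The path may be trivial.

**The state graph.** A state is a pair $(P,Q)$ with $Q\subseteq P\subseteq V$ and $w(P)\le B$. Here $P$ is the resident set, and $Q$ is meant to be the set of resident vertices that will never be computed again. There is an arc from $(P,Q)$ to $(P',Q')$ if the following hold.

1. One legal compute or delete step turns $P$ into $P'$.
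2. $\operatorname{Past}(P)\subseteq\operatorname{Past}(P')$ and $\operatorname{Fut}(Q')\subseteq\operatorname{Fut}(Q)$.
3. If the step computes $v$, then $v\in\operatorname{Fut}(Q)$. If moreover $k_v=1$, then $v\notin\operatorname{Past}(P)$. If instead $k_v=2$, then $v\notin\operatorname{Past}(P)\cap\operatorname{Fut}(Q')$.

The arc costs $c_v$ if it computes $v$, and zero otherwise. The algorithm finds a cheapest path from $(\emptyset,\emptyset)$ to a state with $z\in P$. Positive weights give $|P|\le B$. There are therefore at most $(2n+1)^B$ states, each with at most $n2^B$ outgoing arcs, which yields the stated running time.

**Every path respects the caps.** A path describes a legal schedule with peak at most $B$. By condition 2, once $v$ has been computed it belongs to $\operatorname{Past}$ in all later states. By conditions 2 and 3, it belongs to $\operatorname{Fut}$ in all states that precede a computation of $v$. A second computation of a vertex with cap one would therefore violate condition 3. So would the second of three computations of a vertex with cap two.

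**Some optimal schedule is a path.** Take an optimal schedule and stop it at the first computation of $z$. Call a computation *used* if a successor is computed before the value is deleted. As long as some computation other than the last is unused, remove it together with its deletion, if there is one. This preserves legality and increases neither the peak, the work nor any counter.

At each moment of the resulting schedule, let $P$ be the resident set and let $Q$ be the set of resident vertices that are never computed later. We claim:

- $\operatorname{Past}(P)$ is exactly the set of vertices computed so far;
- $\operatorname{Fut}(Q)$ is exactly the set of vertices computed later.

For the first claim, resident vertices and their ancestors have clearly been computed. Conversely, a computed vertex that is no longer resident was used, so one of its successors has been computed. Repeating this along the DAG leads to a resident vertex.

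For the second claim, a vertex that is computed later either is $z$ or has a successor that is computed later. This gives a path to $z$ of such vertices, and none of them is in $Q$. Conversely, take a path to $z$ that avoids $Q$. Since $z\notin Q$, the schedule has not ended, so $z$ is computed later. Suppose a vertex of the path is computed later, and let $v$ precede it on the path. If $v$ is not resident, it must be computed later. If it is resident, it is computed later because $v\notin Q$. Backward induction proves the claim.

The two claims imply condition 2. Together with the caps they imply condition 3. The schedule is thus a path in the state graph whose cost is its work. ∎

## E Trap bounds

**The general bound.** For any vertex $v$, take the ideal $I=V\setminus D(v)$. The only vertex outside $I$ whose strict ancestors all lie in $I$ is $v$, as observed in [1]. Hence $\mathcal F\ge\max_vw_v$, and $\mathrm{OPT}_1\le\sum_vw_v\le n\mathcal F$.

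**The forward bound on a merge DAG.** For every admissible pair $I,v$, choose $X=A(v)$. Then $w_v+L(X)$ is $1$ for a source, $2$ for a merge and $0$ for the sink. Thus $\mathcal F\le2$.

**The reverse bound on a merge DAG.** If $v$ is maximal in $I$, the ideal $X=V\setminus D(v)$ contains $I\setminus\{v\}$. For a source $v$, the vertices of positive weight counted by $L(X)$ are its neighbours in $\Gamma$, so $w_v+L(X)\le\Delta+1$. For a merge the value is $2$, and for the sink it is $0$. Thus $\mathcal R\le\Delta+1$.

**The optimum.** A schedule with cap one orders the vertices of $\Gamma$ by the times at which their sources are computed. A computed source must stay resident while it has an uncomputed neighbour, because their merge is still pending. The peak is therefore at least the largest number, over all prefixes of this order, of prefix vertices with a neighbour outside the prefix. The minimum of this quantity over all orders is the pathwidth of $\Gamma$ [22].

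**The two families.** There are a constant $\gamma>0$ and arbitrarily large cubic graphs in which every set $S$ of at most half the vertices has at least $\gamma|S|$ outgoing edges [23]. For such a graph on $N$ vertices, the prefix of size $N/2$ gives $\mathrm{OPT}_1\ge\gamma N/6$. Its merge DAG has $n=5N/2+1$ and $\max(\mathcal F,\mathcal R)\le4$, so the ratio is $\Theta(n)$.

Complete binary trees on $N$ vertices have pathwidth $\Omega(\log N)$ [24] and maximum degree three. Removing the sink from the merge DAG of a tree leaves a tree, so these DAGs have treewidth at most two. This completes the proof of Theorem 9. ∎
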